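# Convergence of EM for Factor Analysis, Heywood Cases Included

Claude

*Autonomous unpublished manuscript*

## Abstract

The EM algorithm has been a standard method for maximum likelihood factor analysis for over forty years. Its classical convergence theory requires the iterates to stay away from the boundary of the parameter space. This excludes the common *Heywood cases*, in which some noise variances tend to zero. We prove that whenever the likelihood is bounded, the unmodified EM iterates have finite length and converge to a Karush–Kuhn–Tucker point. This holds for any number of factors and every initialization with positive variances, with no identifiability or nondegeneracy assumption. The likelihood converges at a polynomial rate whose exponent can be arbitrarily small, while one rescaling of the output gives an $O(1/t)$ bound. The proof combines a corrected likelihood with a convergence theorem for descent in a metric that places the boundary at infinite distance.

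## 1 Introduction

Factor analysis fits a $d\times d$ sample covariance $S$ by $\Sigma=\Lambda\Lambda^\top+\Psi$, where $\Lambda\in\mathbb R^{d\times k}$ holds the loadings and $\Psi=\operatorname{diag}(\psi_1,\dots,\psi_d)$ the noise variances. The EM algorithm for this model (Dempster et al., 1977; Rubin and Thayer, 1982) repeats the update

$$
\Lambda^+=S\beta^\top C^{-1},\qquad \Psi^+=\operatorname{diag}\big(S-\Lambda^+C\Lambda^{+\top}\big),\tag{1}
$$

where $\beta=\Lambda^\top\Sigma^{-1}$ and $C=I-\beta\Lambda+\beta S\beta^\top$. No step increases the negative log-likelihood, which up to constants is

$$
L(\Lambda,\Psi)=\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}S).
$$

Convergence of the parameters is a harder question. The original argument of Dempster et al. (1977) was shown to be flawed by Boyles (1983) and Wu (1983). Later results are mainly of two kinds. General theorems (Wu, 1983; Vaida, 2005) work in a compact subset of the interior, and obtain a single limit when stationary points are isolated. Model-specific theorems (Dagan et al., 2022) identify the limit, but assume that the data come from a one-factor model with interior parameters.

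Neither kind covers a run in which some $\psi_j\to0$. Such boundary solutions are frequent in practice and can be the true maximizers of the likelihood (Heywood, 1931; Jöreskog, 1967). They are also where EM degenerates. The step in $\psi_j$ is proportional to $\psi_j^2$, and the step in row $j$ of $\Lambda$ is proportional to $\psi_j$. Small steps therefore do not certify approximate stationarity. To our knowledge, it has remained open whether (1) converges in this regime. We show that it does.

### 1.1 Main results

Let $\Theta$ be the set of pairs $(\Lambda,\Psi)$ with all $\psi_j\ge0$ and $\Sigma\succ0$. Put $G=\Sigma^{-1}(\Sigma-S)\Sigma^{-1}$, so that $\nabla_\Lambda L=2G\Lambda$ and $\partial L/\partial\psi_j=G_{jj}$.

**Definition 1 (KKT point).** A point of $\Theta$ is a KKT point if $G\Lambda=0$, and $G_{jj}\ge0$ and $\psi_jG_{jj}=0$ for all $j$.

**Theorem (informal).** *Suppose that the likelihood is bounded. From any initialization with positive variances, the EM iterates have finite length and converge to a KKT point. The likelihood gap is $O(t^{-\delta})$ for some $\delta>0$, and no single $\delta$ works for all data.*

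EM descends in a local norm determined by the current iterate, namely the complete-data Fisher metric. Near stationarity this metric is comparable to

$$
\sum_j \Big((d\log\psi_j)^2+|d\lambda_j|^2/\psi_j\Big),\tag{2}
$$

where $\lambda_j$ is row $j$ of $\Lambda$. Both terms degenerate at the boundary, and we treat them separately. We remove the weights $1/\psi_j$ by subtracting an explicit correction from $L$. We then handle the logarithmic coordinates by an induction that removes one direction of escape at a time.

### 1.2 Discussion: interior vs. Heywood limits

At an interior limit, (2) is equivalent to the Euclidean metric. The Łojasiewicz inequality then gives finite length by a standard argument (Absil et al., 2005; Attouch et al., 2013). A Heywood trajectory has *infinite* length in (2), so that argument cannot be run in this metric. While variances vanish, the other parameters could in principle drift forever along a continuum of stationary points. Table 1 summarizes the comparison.

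| Paper | Setting | Heywood limits | Conclusion |
|---|---|---|---|
| Wu (1983) | compact interior level set | No | limit points are stationary |
| Vaida (2005) | also isolated stationary points | No | iterates converge |
| Adachi (2013) | factor analysis, $S\succ0$ | not analyzed | variances are positive at each step |
| Dagan et al. (2022) | one factor, well specified | No | recovery of the true parameters |
| **This work** | any $k$, bounded likelihood | Yes | iterates converge to a KKT point |

*Table 1: Guarantees for unmodified EM.*

- **Assumptions.** Our only assumption holds if $S\succ0$. It also holds for $k+1$ or more zero-mean observations in general position, however large $d$ is.
- **Identifiability.** The loadings themselves converge, although the likelihood is invariant under their rotation. Overparameterized models and rank-deficient limits are allowed.
- **Scope.** The limit need not be a local optimum; for example, $\Lambda=0$ is preserved by (1). The constants depend on the run, and we prove no general rate for the parameters.

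### 1.3 Additional related work

**EM as a proximal method.** Tseng (2004) and Chrétien and Hero (2008) study EM as a Kullback–Leibler proximal method. The latter also treat boundary cluster points when the proximal term is a finite sum, as in mixture models. Kunstner et al. (2021) obtain stationarity rates in KL divergence through mirror descent.

**Algorithms for factor analysis.** The slowness of EM at low noise is well documented (Petersen et al., 2005). Khamaru and Mazumder (2019) analyze a different algorithm with a floor on the variances. Parameter-expanded EM (Liu et al., 1998) accelerates EM by also fitting the covariance of the factors. Our correction term is the guaranteed gain of that extra step, which we use to analyze the original iteration.

**Gradient trajectories.** Two ideas in Section 3.2 come from the proof of Thom's gradient conjecture (Kurdyka et al., 2000): extracting asymptotic exponents by curve selection, and dividing the objective by its leading scale. Related methods give directional convergence in deep learning (Ji and Telgarsky, 2020), and a hierarchy of logarithmic time scales appears in Soudry et al. (2018). Tseng et al. (2011) prove convergence of affine-scaling methods for box-constrained quadratics. Portales et al. (2024) use definability to prove convergence of Lloyd's algorithm, whose preconditioner stays nondegenerate.

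## 2 Preliminaries

### 2.1 Problem setup

Fix $S\succeq0$. Let $(\Lambda_t,\Psi_t)_{t\ge0}$ be generated by (1) from an arbitrary $\Lambda_0$ and a diagonal $\Psi_0\succ0$.

**Assumption 1.** $L$ is bounded below on $\Theta$.

This is equivalent to positive definiteness of all principal submatrices of $S$ of order $\min\{k+1,d\}$ (Appendix A.2; see also Robertson and Symons, 2007).

**Additional notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm. Constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ do not depend on the iteration index, which we often omit. Define

$$
N=I-\beta\Lambda,\quad P=G\Lambda,\quad A=\Lambda^\top P,\quad V=\Psi P,\quad T=\beta V,\quad q_j=\psi_jG_{jj}.
$$

The rows of $P$ are $P_j$. When $\Psi\succ0$ we have $0\prec N\preceq I$. Direct substitution gives

$$
C=I-A,\qquad \Psi\beta^\top=\Lambda N,\qquad \Sigma P=\Lambda A+V,\qquad T=NA.\tag{3}
$$

Expanding $S=\Sigma-\Sigma G\Sigma$ gives $S\beta^\top=\Lambda C-V$ and $S=\Lambda C\Lambda^\top-V\Lambda^\top-\Lambda V^\top+\Psi-\Psi G\Psi$. Hence (1) can be written as

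$$
\Lambda^+=\Lambda-VC^{-1},\qquad \psi_j^+=\rho_j\psi_j,\qquad \rho_j=1-q_j-\psi_jP_jC^{-1}P_j^\top.\tag{4}
$$

In particular,

$$
\frac1{\psi_j^+}-\frac1{\psi_j}=\frac{G_{jj}+P_jC^{-1}P_j^\top}{\rho_j}.\tag{5}
$$

### 2.2 Definability preliminaries

*Definable* means first-order definable in the real field expanded by all restricted analytic functions and all real powers. This structure is o-minimal and polynomially bounded (Miller, 1994; van den Dries and Miller, 1996). We use the following standard consequences.

- Compositions, partial derivatives and partial infima of definable functions are definable. A definable family of nonempty sets has a definable selection.
- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable function $\varphi(\varepsilon)$ is $C^1$ for small $\varepsilon>0$. Either it vanishes there, or $\varphi\sim b\varepsilon^r$ with $b\neq0$ and $\varepsilon\varphi'/\varphi\to r$. If $\varphi$ is bounded, then $\varepsilon\varphi'\to0$.

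**Definition 2 (Log-definable function).** Let $\Omega\subset\mathbb R^p\times\mathbb R^m$ be open, with bounded projection on $\mathbb R^m$. A $C^1$ function $F(u,y)$ on $\Omega$ is log-definable if $(x,y)\mapsto F(\log x,y)$ is definable, where the logarithm acts coordinatewise.

Because real powers are available, this class is invariant under invertible linear changes of $u$.

## 3 Convergence of EM

Write $L_t=L(\Lambda_t,\Psi_t)$ and $L_\infty=\lim_tL_t$.

**Theorem 1.** *Under Assumption 1:*

1. *The iterates have finite length,*
$$\sum_t\big(|\Lambda_{t+1}-\Lambda_t|+|\Psi_{t+1}-\Psi_t|\big)<\infty,$$
*and their limit is a KKT point.*
2. *For every $j$, $1/(t\psi_{t,j})\to G^\star_{jj}$, where $G^\star$ is the value of $G$ at the limit.*
3. *For some $\delta>0$,*
$$L_t-L_\infty=O(t^{-\delta}),\qquad L(\Lambda_tC_t^{1/2},\Psi_t)\le L_\infty+O(1/t).$$

Thus a variance with $G^\star_{jj}>0$ decays exactly like $1/t$. The loadings and the likelihood can be much slower, as we show in Appendix C.

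**Proposition 1.** *For every $b\ge4$ there are a $3\times3$ matrix $S\succ0$ and a nonempty open set of initializations, with $k=1$, for which*

$$|\Lambda_t-\Lambda_\infty|\gtrsim t^{-6/b^2},\qquad L_t-L_\infty\gtrsim t^{-12/b^2}.$$

**Analysis overview.** The slow quantity in Proposition 1 is $A=I-C$, the mismatch between the prior second moment of the factors and its posterior average. Section 3.1 subtracts its contribution from $L$. The remaining function decreases along EM as it would under a gradient method in the coordinates $(\log\psi,\Lambda)$. Section 3.2 gives a convergence theorem for such sequences, and Section 3.3 combines the two.

### 3.1 A corrected likelihood

Set $u_j=\log\psi_j$ and define

$$
F(u,\Lambda)=L-J(A),\qquad J(A)=-\operatorname{tr}A-\log\det(I-A)\ge0.
$$

The term $J(A)$ is twice the KL divergence of $\mathcal N(0,C)$ from $\mathcal N(0,I)$. Write $F_t$ for the value of $F$ at iteration $t$, and put $\gamma^2=|q|^2+\sum_j\psi_j|P_j|^2$. The next four lemmas hold under Assumption 1 and are proved in Appendix A.

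**Lemma 1 (Basic bounds).** *All $\psi_{t,j}$ are positive, and the eigenvalues of $\Sigma_t$ and $C_t$ stay in a compact subset of $(0,\infty)$. Moreover,*

$$
L(\Lambda_tC_t^{1/2},\Psi_t)\le F_t,\qquad L_t-L_{t+1}\gtrsim\gamma_t^2,\qquad \psi_{t,j}\gtrsim1/t.
$$

We regard $F$ as a function on the open set where the eigenvalues of $\Sigma$ and $C$ lie in $(1/K_0,K_0)$, for a sufficiently large $K_0$. In the coordinates $(\psi,\Lambda)$ it extends analytically past the compact closure of this set. So $F$ is log-definable, and its derivatives of each order in $(u,\Lambda)$ are bounded.

**Lemma 2 (Gradient).** *We have*

$$
\nabla_\Lambda F=2\Sigma^{-1}V+2(\beta^\top-P)C^{-1}T^\top,
$$

$$
\partial_{u_j}F=q_j-(\Lambda TC^{-1}\beta)_{jj}+2(VAC^{-1}\beta)_{jj}.
$$

*In particular, $|\nabla_\Lambda F|+|\nabla_uF-q|\lesssim|V|$.*

This cancellation is the purpose of the correction. The gradient $\nabla_\Lambda L=2\Psi^{-1}V$ can be far larger than the step $VC^{-1}$, whereas $\nabla_\Lambda F$ cannot.

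**Lemma 3 (Polynomial decay).** *For some $\delta>0$ and all large $t$,*

$$
(L_t-L_\infty)+|P_t|+|q_t|\lesssim t^{-\delta},\qquad |F_t-L_\infty|\lesssim|q_t|+|V_t|.
$$

**Lemma 4 (Descent).** *Let $v=(v_u,v_\Lambda)=(u_t-u_{t+1},\Lambda_t-\Lambda_{t+1})$ and $g=(g_u,g_\Lambda)=\nabla F(u_t,\Lambda_t)$. Write $v_j$ for the coordinates of $v_u$. There are $c,K>0$ such that for all large $t$, we have $|v|\asymp|q|+|V|$ and*

$$
|g_\Lambda|+|g_u-v_u|\le K|v_\Lambda|+Kt^{-\delta}|v|,
$$

$$
F_t-F_{t+1}\ge\langle g_u,v_u\rangle+|g_u-v_u|^2-\sum_j\min\{\tfrac23,K\psi_j\}v_j^2+c|v_\Lambda|^2-Kt^{-\delta}|v|^2.
$$

For real numbers $g,v$ we have

$$
gv+(g-v)^2=(g-v/2)^2+\tfrac34v^2\ge\tfrac34v^2.\tag{6}
$$

Since $\frac34>\frac23$, Lemma 4 implies $F_t-F_{t+1}\gtrsim|v|^2$ for large $t$.

### 3.2 Digression: descent sequences in logarithmic coordinates

In this subsection $F$ is any log-definable function on $\Omega\subset\mathbb R^p\times\mathbb R^m$. Consider points $w_n=(u_n,y_n)\in\Omega$ and step sizes $\eta_n\in(0,1]$. Write

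$$F_n=F(w_n),\qquad g=\nabla F(w_n),\qquad v=(w_n-w_{n+1})/\eta_n.$$

**Definition 3 (Logarithmic descent).** Let $\mathcal I\subset\{1,\dots,p\}$ be a set of indices $j$ with $\sup_nu_{n,j}<\infty$. We call $(w_n)$ a logarithmic descent sequence if $F_n\to0$ and there are $c,K,\delta>0$ such that, for all large $n$, $F_n>0$ and

$$
|g_y|+|g_u-v_u|\le K|v_y|+KF_n^\delta|v|,\tag{D1}
$$

$$
\frac{F_n-F_{n+1}}{\eta_n}\ge\langle g_u,v_u\rangle+|g_u-v_u|^2-\sum_{j\in\mathcal I}\omega_jv_j^2+c|v_y|^2-KF_n^\delta|v|^2,\tag{D2}
$$

where $\omega_j=\min\{2/3,Ke^{u_{n,j}}\}$.

A plain gradient step in $u$ has $v_u=g_u$, and the terms $\omega_jv_j^2$ then allow for its second-order Taylor loss. The definition also allows the motion of $y$ to perturb that of $u$.

**Theorem 2.** *For every logarithmic descent sequence, $(y_n)$ and each $(e^{u_{n,j}})$ with $j\in\mathcal I$ have finite length.*

The proof is in Appendix B. If $w_n$ has infinite length, we show that $u_n$ escapes along a ray and that $F_n\asymp e^{\langle a,u_n\rangle}$ for a vector $a$ parallel to that ray. The motion orthogonal to $a$ is again a logarithmic descent sequence, now for a small modification of $\log F-\langle a,u\rangle$. It has one fewer logarithmic coordinate, so induction applies.

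### 3.3 Proof of main result

*Proof of Theorem 1.* By Lemmas 3 and 4, $F_t$ is eventually nonincreasing and tends to $L_\infty$. Hence $F_t\ge L_\infty$ for large $t$.

Add a coordinate $\zeta_t=1/t$ and set $\widetilde F=F-L_\infty+\zeta^3$. Then $\widetilde F_t\ge t^{-3}$, so $t^{-\delta}\le\widetilde F_t^{\delta/3}$. The new velocity $v_\zeta=1/(t(t+1))$ satisfies

$$\partial_\zeta\widetilde F\lesssim v_\zeta,\qquad \zeta_t^3-\zeta_{t+1}^3\gtrsim v_\zeta^2.$$

Lemma 4 therefore gives (D1) and (D2) for $\widetilde F$, with $y=(\Lambda,\zeta)$, $\eta_t=1$ and $\mathcal I=\{1,\dots,d\}$. Theorem 2 gives finite length, and the limit lies in $\Theta$ by Lemma 1.

Since $P_t\to0$ and $q_t\to0$, the limit satisfies $G\Lambda=0$ and $\psi_jG_{jj}=0$. By (5), the increments of $1/\psi_{t,j}$ tend to $G^\star_{jj}$. Averaging proves part 2. It also shows that $G^\star_{jj}\ge0$, which completes part 1.

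The first claim of part 3 is in Lemma 3. For the second, Lemmas 3 and 4 give $F_t-F_{t+1}\gtrsim(F_t-L_\infty)^2$. Thus $F_t-L_\infty=O(1/t)$, and Lemma 1 finishes the proof. ∎

## 4 Conclusions and outlook

EM for factor analysis converges to a KKT point whenever the likelihood is bounded, with no floor on the variances. Two questions remain.

- **Rates for the parameters.** Each stage of the induction passes to a logarithmically slower time scale. We do not know whether factor analysis can realize these slower scales, or whether its parameters always converge polynomially.
- **Full covariance matrices.** In state-space and mixed models, a full covariance matrix can become singular. Our proof uses the flat geometry of log-variances, so these models need a further idea.

## A Deferred proofs

### A.1 Auxiliary lemma

Part (i) below is a logarithmic form of the Bochnak–Łojasiewicz inequality. Part (ii) is an asymptotic Euler identity that holds on a whole cone.

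**Lemma 5.** *Let $\Phi>0$ be log-definable, and write $h=-\log\Phi$ and $g=\nabla\log\Phi$.*

*(i) There is $c>0$ such that $|g|\ge c$ wherever $\Phi\le c$.*

*(ii) For each $\alpha\in\mathbb R^p$ and every sufficiently small $\theta>0$,*

$$
h\ge1/\theta\ \text{ and }\ |u-\alpha h|\le\theta h\quad\Longrightarrow\quad|1+\langle\alpha,g_u\rangle|\le\Phi^\theta|g|.
$$

*Proof.* Let $w(\varepsilon)$ be a curve, definable in the coordinates $(e^u,y)$, with $\Phi(w(\varepsilon))=\varepsilon$ for small $\varepsilon$. Differentiation gives

$$
1=\langle g_u,\varepsilon u'\rangle+\langle g_y,\varepsilon y'\rangle.\tag{7}
$$

By Section 2.2, $\varepsilon u'$ has a finite limit and $\varepsilon y'\to0$.

If (i) fails, the definable function $\varepsilon\mapsto\inf\{|g|:\Phi=\varepsilon\}$ is finite near zero and tends to zero. A definable selection gives a curve as above with $g\to0$, contradicting (7).

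For (ii) and $R\ge1$, let $Z_R$ be the set of $\varepsilon\in(0,1)$ for which some point satisfies

$$
\Phi=\varepsilon,\qquad R^{-1}\le e^{u_j}\varepsilon^{\alpha_j}\le R\ \text{ for all }j,\qquad R\,|1+\langle\alpha,g_u\rangle|>|g|.
$$

If $Z_R$ accumulates at zero, select a curve of such points. On it $\varepsilon u'\to-\alpha$, so (7) gives $|1+\langle\alpha,g_u\rangle|\le o(1)|g|$. This contradicts the last condition.

Thus $\inf(Z_R\cup\{1\})$ is a positive definable function of $R$. By polynomial boundedness it exceeds $R^{-\ell}$ for some $\ell>0$ and all large $R$. Given a point with $h$ large, take $R=e^{h/\ell}$. Then $\Phi=R^{-\ell}\notin Z_R$, which proves (ii) for all sufficiently small $\theta\le1/\ell$. ∎

### A.2 Proof of Lemma 1

**Bounds on $\Sigma$.** Suppose that a principal submatrix $S_{BB}$ of order $\min\{k+1,d\}$ is singular. Its rank is at most $k$, so we can choose $\Lambda_B\Lambda_B^\top=S_{BB}$. Take $\Psi_B=\varepsilon I$, with zero loadings and unit variances outside $B$. Then $L\to-\infty$ as $\varepsilon\to0$. So Assumption 1 implies that all these submatrices have eigenvalues at least some $s>0$.

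Assume the latter property. Let $\varepsilon$ be the smallest eigenvalue of $\Sigma$, with unit eigenvector $x$, and choose $i$ with $x_i^2\ge1/d$. Minimize $\sum_j\sqrt{\psi_j}\,|x_j'|$ subject to $x_i'=x_i$ and $\Lambda^\top x'=\Lambda^\top x$. A basic optimal solution of this linear program has at most $k+1$ nonzero entries. It satisfies

$$x'^\top\Psi x'\le\Big(\sum_j\sqrt{\psi_j}\,|x_j|\Big)^2\le d\,x^\top\Psi x.$$

Thus $x'^\top\Sigma x'\le d\varepsilon$ and $x'^\top Sx'\ge s/d$, which gives $\operatorname{tr}(\Sigma^{-1}S)\ge s/(d^2\varepsilon)$. Therefore

$$
L\ge\log\|\Sigma\|_{\rm op}+(d-1)\log\varepsilon+\frac{s}{d^2\varepsilon}.
$$

Hence $L$ is bounded below, and $\Sigma$ and $\Sigma^{-1}$ are bounded on its sublevel sets.

**Positivity.** Put $x=e_j-\beta^\top\lambda_j^{+\top}$. Then $\psi_j^+=x^\top Sx+\lambda_j^+N\lambda_j^{+\top}$. This is positive because $N\succ0$ and $S_{jj}>0$.

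**Descent.** Allow the factors to have covariance $M\succ0$. The expected complete-data objective at the current iterate is

$$
Q(\Lambda',\Psi',M)=\log\det M+\operatorname{tr}(M^{-1}C)+\sum_j\Big[\log\psi_j'+\frac{\psi_j^++(\lambda_j'-\lambda_j^+)C(\lambda_j'-\lambda_j^+)^\top}{\psi_j'}\Big].
$$

The EM inequality (Dempster et al., 1977) states that

$$L(\Lambda'M^{1/2},\Psi')-L(\Lambda,\Psi)\le Q(\Lambda',\Psi',M)-Q(\Lambda,\Psi,I).$$

At $(\Lambda^+,\Psi^+,I)$ it gives

$$
L_t-L_{t+1}\ge\sum_j\big(\rho_j-1-\log\rho_j+\psi_jP_jC^{-1}P_j^\top\big)\ge0.\tag{8}
$$

At $(\Lambda,\Psi,C)$ it gives $L(\Lambda C^{1/2},\Psi)\le L-J(A)=F$. Hence $J(A_t)$ is bounded, and so are $C_t$ and $C_t^{-1}$.

The $\rho_j$ are bounded above, so $\rho_j-1-\log\rho_j\gtrsim(\rho_j-1)^2$. By (4), $q_j^2\lesssim(\rho_j-1)^2+\psi_j|P_j|^2$. Thus (8) gives $L_t-L_{t+1}\gtrsim\gamma_t^2$. In particular $\rho_j\to1$. The increments in (5) are then bounded, so $\psi_{t,j}\gtrsim1/t$. ∎

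### A.3 Proof of Lemma 2

Let $\widehat A=C^{-1}-I=AC^{-1}$, so that $dF=dL-\langle\widehat A,dA\rangle$. We use

$$A=\beta(\Sigma-S)\beta^\top,\qquad(\Sigma-S)\beta^\top=\Sigma P,\qquad(d\beta)\Sigma=d\Lambda^\top-\beta\,d\Sigma.$$

These give

$$
dA=\beta\,d\Sigma\,\beta^\top+(d\Lambda^\top-\beta\,d\Sigma)P+P^\top(d\Lambda-d\Sigma\,\beta^\top).
$$

Hence $dF=\langle\Gamma,d\Sigma\rangle-2\langle P\widehat A,d\Lambda\rangle$, where

$$\Gamma=G-\beta^\top\widehat A\beta+\beta^\top\widehat AP^\top+P\widehat A\beta.$$

Since $\beta\Lambda=I-N$ and $\widehat A(I-A)=A$,

$$
\tfrac12\nabla_\Lambda F=\Gamma\Lambda-P\widehat A=P-\beta^\top A+(\beta^\top-P)\widehat AN.
$$

By (3), $P-\beta^\top A=\Sigma^{-1}V$ and $\widehat AN=C^{-1}T^\top$. This proves the first formula. The second follows from $\partial_{u_j}F=\psi_j\Gamma_{jj}$ and $\Psi\beta^\top\widehat A=\Lambda TC^{-1}$. The final bound holds because $T=\beta V$ and all coefficients are bounded. ∎

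### A.4 Proof of Lemma 3

Lemma 1 gives $\sum_t\gamma_t^2<\infty$, $|q|+|V|\lesssim\gamma$ and $|P_t|^2\lesssim t\gamma_t^2$. It also gives $J(A)\asymp|A|^2\lesssim|P|^2$.

Apply Lemma 5(i) to $F-L_\infty$ and to $L_\infty-F$, each on the set where it is positive. With Lemma 2, this gives $c>0$ such that

$$
|F_t-L_\infty|\le c\quad\Longrightarrow\quad|F_t-L_\infty|\lesssim|q_t|+|V_t|.\tag{9}
$$

So $|F_t-L_\infty|$ eventually avoids $[c/2,c]$. Since $\sum_t|P_t|^2/t<\infty$, we have $P_t\to0$ along a subsequence, and there $F_t\to L_\infty$. Also $F_{t+1}-F_t\to0$, by (4). Thus (9) applies for all large $t$.

Put $E_t=L_t-L_\infty$. We have shown that

$$E_t=J(A_t)+O(\gamma_t)\lesssim t\gamma_t^2+\gamma_t.$$

Therefore $E_t-E_{t+1}\ge c'\min\{E_t/t,E_t^2\}$ for some $c'\in(0,1)$. Considering $E_t\ge1/t$ and $E_t<1/t$ separately gives

$$
E_{t+1}\le(1-c'/t)E_t+c'/t^2,
$$

and so $E_t=O(t^{-c'})$. The remaining quantities also decay polynomially, because $\gamma_t^2\lesssim E_t$, $|A_t|^2\lesssim E_t+\gamma_t$, and $|P|\lesssim|A|+|V|$ by (3). ∎

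### A.5 Proof of Lemma 4

Let $\nu=(q,V)$ and $\epsilon=|P|+|q|\lesssim t^{-\delta}$. Then $C=I+O(\epsilon)$, and (4) gives

$$
v=\nu+O(\epsilon|\nu|).\tag{10}
$$

Together with Lemma 2, this proves $|v|\asymp|q|+|V|$ and the first inequality. For the second, write $\sigma=\langle V,\Sigma^{-1}V\rangle\asymp|V|^2$.

**First-order terms.** Lemma 2 and (3) give

$$
\langle g_\Lambda,V\rangle=2\sigma+2\operatorname{tr}T^2+O(\epsilon|\nu|^2),\qquad g_u-q=r+O(\epsilon|\nu|),\tag{11}
$$

where $r_j=-(\Psi^{1/2}\beta^\top A\beta\Psi^{1/2})_{jj}$. Since $0\preceq\beta\Psi\beta^\top=N-N^2\preceq N$,

$$
|r|^2\le\operatorname{tr}\big[(A\beta\Psi\beta^\top)^2\big]\le\operatorname{tr}(ANAN)=\operatorname{tr}T^2.\tag{12}
$$

**Second-order terms.** Fix $\xi\in\mathbb R^d$ with $|\xi|\le|q|$. Put $D=\operatorname{diag}\xi$ and $\dot\Sigma=V\Lambda^\top+\Lambda V^\top+\Psi D$. In the coordinates $(u,\Lambda)$, the second derivative of $L$ in direction $(\xi,V)$ is

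$$
L''[\xi,V]=\operatorname{tr}\big[(\Sigma^{-1}\dot\Sigma)^2\big]-2\operatorname{tr}(G\dot\Sigma\Sigma^{-1}\dot\Sigma)+2\langle G,VV^\top\rangle+\sum_jq_j\xi_j^2.
$$

Define

$$
R=[\Lambda\ \ \Psi^{1/2}],\qquad \Pi=R^\top\Sigma^{-1}R,\qquad U=\Psi^{1/2}\Sigma^{-1}V,\qquad Y=\begin{bmatrix}T+T^\top&U^\top\\U&D\end{bmatrix}.
$$

The matrix $\Pi$ is an orthogonal projection. From $V=\Lambda T+\Psi^{1/2}U$ we get

$$\dot\Sigma=RYR^\top,\qquad RY=[\,V+\Lambda T^\top\ \ \ \Lambda U^\top+\Psi^{1/2}D\,].$$

Since $G\Lambda=P$, it follows that $\langle G,RY^2R^\top\rangle=\langle G,VV^\top\rangle+O(\epsilon|\nu|^2)$. Therefore

$$
L''[\xi,V]=|\Pi Y\Pi|^2+2\big\langle R^\top GR,\ Y(I-\Pi)Y\big\rangle+O(\epsilon|\nu|^2).
$$

Now $R^\top GR\preceq\Pi$ because $S\succeq0$. The two main terms are thus at most $|\Pi Y\Pi|^2+2|(I-\Pi)Y\Pi|^2\le|Y|^2$. Using $|T|^2+|U|^2=\sigma$, we obtain

$$
L''[\xi,V]\le|\xi|^2+2\sigma+2\operatorname{tr}T^2+O(\epsilon|\nu|^2).\tag{13}
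$$

For an index set $B$, let $\xi$ be $q$ with its entries in $B$ set to zero. Up to $O(\epsilon|\nu|^2)$, $L''[q,V]$ is the Hessian of $L$ in the coordinates $(\psi,\Lambda)$, evaluated on $(\Psi q,V)$. That Hessian is bounded. Expanding around $(\Psi\xi,V)$ and applying (13) and Young's inequality gives

$$
L''[q,V]\le\tfrac43\sum_{j\notin B}q_j^2+2K\sum_{j\in B}\psi_jq_j^2+3\sigma+2\operatorname{tr}T^2+O(\epsilon|\nu|^2),
$$

with $K$ independent of $B$. Choose $B=\{j:K\psi_j\le2/3\}$. The same bound holds for $F''[q,V]$, because $J$ is convex and its gradient $\widehat A$ is $O(\epsilon)$.

**Conclusion.** The third derivatives of $F$ are bounded and $|\nu|\lesssim\epsilon$. Taylor's formula, (10) and (11) give

$$
F_t-F_{t+1}\ge\langle g_u,q\rangle+\operatorname{tr}T^2+\frac\sigma2-\sum_j\min\{\tfrac23,K\psi_j\}q_j^2-O(\epsilon|\nu|^2).
$$

By (11) and (12), $\operatorname{tr}T^2\ge|g_u-q|^2-O(\epsilon|\nu|^2)$. Replacing $\nu$ by $v$ using (10) finishes the proof. ∎

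## B Descent sequences in logarithmic coordinates: Analysis

We prove Theorem 2 by induction on $p$, for all $m$ at once. Throughout, $n$ is large.

**Step 1: passing to $\log F$.** Conditions (D1) and (D2), with (6), give $|g|\lesssim|v|$ and $F_n-F_{n+1}\gtrsim\eta_n|v|^2$. So $F_n$ is nonincreasing and $|w_{n+1}-w_n|^2\lesssim F_n\to0$.

Restrict $F$ to the set where it is positive, and put $h_n=-\log F_n$. From now on, *replace $(\eta_n,g,v)$ by $(\eta_nF_n,\ g/F_n,\ v/F_n)$*, keeping the names. Then $g=\nabla\log F(w_n)$, while still $\eta_n\le1$ and $\eta_nv=w_n-w_{n+1}$. Condition (D1) is unchanged. Condition (D2) holds with left side $(F_n-F_{n+1})/(F_n\eta_n)$.

Lemma 5(i) gives $|v|\gtrsim|g|\gtrsim1$. Hence

$$
\eta_n\lesssim|w_{n+1}-w_n|\lesssim\eta_n|v|^2\lesssim\frac{F_n-F_{n+1}}{F_n}\le h_{n+1}-h_n.\tag{14}
$$

For fixed $\theta\in(0,1]$, concavity of $x^\theta$ then gives

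$$
\sum_{n\ge n_0}F_n^\theta\,\eta_n|v|^2\lesssim F_{n_0}^\theta.\tag{15}
$$

By (14), $u_n/h_n$ is bounded. Let $\alpha$ be a limit point of **minimal norm**. Take $\theta$ from Lemma 5(ii), so small that $\theta\le\min\{1,\delta\}$ and $\theta\le|\alpha_j|/2$ whenever $\alpha_j\ne0$. Call $n$ *good* if $|u_n-\alpha h_n|\le\theta h_n$.

**Step 2: the case $\alpha=0$.** This includes the base case $p=0$. At good indices, Lemma 5(ii) says that $1\le F_n^\theta|g|$. Hence $|w_{n+1}-w_n|\lesssim F_n^\theta\eta_n|v|^2$.

Start from a late index with $|u_n|\le\theta h_n/2$. By (15), the displacement up to the first bad index is at most $1$. Since $h_n$ is large and nondecreasing, there is no bad index. So $(w_n)$ has finite length, and the theorem follows.

**Step 3: convergence of the direction.** Suppose that $\alpha\ne0$. Put $a=-\alpha/|\alpha|^2$ and $\mathcal I'=\{j\in\mathcal I:a_j=0\}$. For $j\in\mathcal I\setminus\mathcal I'$ we have $\alpha_j<0$, since $u_{n,j}$ is bounded above. So at good indices,

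$$
\langle a,g_u-a\rangle=O(F_n^\theta|v|),\qquad e^{u_{n,j}}\le F_n^\theta\quad(j\in\mathcal I\setminus\mathcal I').\tag{16}
$$

Substituting in (D2) gives, at good indices,

$$
\frac{h_{n+1}-h_n}{\eta_n}\ge\langle a,v_u\rangle+\langle g_u-a,v_u-a\rangle+|g_u-v_u|^2-\sum_{j\in\mathcal I'}\omega_jv_j^2+c|v_y|^2-O(F_n^\theta|v|^2).\tag{17}
$$

We claim that $u_n/h_n\to\alpha$. Otherwise there are $\theta'\in(0,\theta]$ and pairs $n_0<n_1$ with the following properties: $n_0\to\infty$, $u_{n_0}/h_{n_0}\to\alpha$, and $n_1$ is the first index after $n_0$ with $|u_n-\alpha h_n|>\theta'h_n$. Write $h=h_{n_1}$, and let $o(\cdot)$ refer to this sequence of pairs.

Define $\hat u_n$ by replacing $u_{n,j}$ with $\min\{u_{n,j},-\sqrt{h_{n_0}}\}$ for each $j\in\mathcal I'$. Then $\hat u_n-u_n=o(h)$. Put $\hat v=(\hat u_n-\hat u_{n+1})/\eta_n$. For $j\in\mathcal I'$ we have $|\hat v_j|\le|v_j|$. Since the steps tend to zero, either $\hat v_j=0$ or $\omega_j=o(1)$. In both cases

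$$(\tfrac34-\omega_j)v_j^2\ge\tfrac34\hat v_j^2-o(1)v_j^2.$$

For $n_0\le n<n_1$, inequalities (6) and (17) therefore give

$$
\frac{h_{n+1}-h_n}{\eta_n}\ge\langle a,\hat v\rangle+\tfrac34|\hat v-a|^2-o(1)|v|^2\ge|a||\hat v|+\tfrac14|\hat v-a|^2-o(1)|v|^2.
$$

The last step uses $|a||\hat v|\le\langle a,\hat v\rangle+\frac12|\hat v-a|^2$. Multiply by $\eta_n$ and sum. Using (14) and $|a||u_{n_0}|=h_{n_0}+o(h)$, we get

$$
h-|a||u_{n_1}|\ge\tfrac14\sum_{n_0\le n<n_1}\eta_n|\hat v-a|^2-o(h).
$$

By minimality of $|\alpha|=1/|a|$, the left side is at most $o(h)$. Thus $|u_{n_1}|=|\alpha|h+o(h)$, and the sum is $o(h)$. Since $\sum\eta_n\lesssim h$, Cauchy–Schwarz gives

$$
u_{n_1}=u_{n_0}-a\sum_{n_0\le n<n_1}\eta_n+o(h).
$$

So $u_{n_1}$ is within $o(h)$ of the ray $\mathbb R_+\alpha$. Its norm then forces $u_{n_1}=\alpha h+o(h)$, contradicting the choice of $n_1$. This proves the claim.

All large indices are therefore good. By (14)–(16), $e^{u_{n,j}}$ has finite length for $j\in\mathcal I\setminus\mathcal I'$.

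**Step 4: removing the leading scale.** Put $W=\log F-\langle a,u\rangle$. Denote projection onto $a^\perp$ by $\perp$, and let $v^\flat=(v_u^\perp,v_y)$. By (D1) and (16),

$$
\langle a,v_u\rangle=|a|^2+O(|v_y|+F_n^\theta|v|),\qquad\text{and hence}\qquad|v|\asymp1+|v^\flat|.\tag{18}
$$

We have $W_n-W_{n+1}=h_{n+1}-h_n-\eta_n\langle a,v_u\rangle$. In (17), the contribution of the direction $a$ to $\langle g_u-a,v_u-a\rangle+|g_u-v_u|^2$ is nonnegative, by (6). Dropping it, and projecting (D1), we obtain

$$
|g_y|+|g_u^\perp-v_u^\perp|\lesssim|v_y|+F_n^\theta(1+|v^\flat|),\tag{19}
$$

$$
\frac{W_n-W_{n+1}}{\eta_n}\ge\langle g_u^\perp,v_u^\perp\rangle+|g_u^\perp-v_u^\perp|^2-\sum_{j\in\mathcal I'}\omega_jv_j^2+c|v_y|^2-O\big(F_n^\theta(1+|v^\flat|^2)\big).\tag{20}
$$

Choose an orthonormal basis of $a^\perp$ containing $e_j$ for every $j\in\mathcal I'$. By (6), the main terms on the right of (20) are $\gtrsim|v^\flat|^2$. By (15), $W_n$ has a limit $W_\infty\in[-\infty,\infty)$, and

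$$
W_n\ge W_\infty-O(F_n^\theta).\tag{21}
$$

Suppose that $W_\infty=-\infty$. Lemma 5(i), applied to $e^W$, gives $|\nabla W(w_n)|\gtrsim1$. By (16) and (19), $|v^\flat|\gtrsim1$. Then (18) and (20) give $W_n-W_{n+1}\gtrsim\eta_n|v|$, and hence

$$h_{n+1}-h_n\lesssim W_n-W_{n+1}.$$

Summing contradicts $W_n=-\langle a,u_n-\alpha h_n\rangle=o(h_n)$. So $W_\infty$ is finite.

**Step 5: induction.** Replace the coordinate along $a$ by $z=\exp(\theta\langle a,u\rangle/3)$. Since $W_n$ is bounded, $z_n^3\asymp F_n^\theta$. On the set where $|W-W_\infty|<1$ and $z<1$, define

$$
F^\flat(u^\perp;y,z)=W-W_\infty+z^2.
$$

The function $e^W$ is $F$ times a product of real powers, and its logarithm is taken only on a compact subinterval of $(0,\infty)$. So $F^\flat$ is log-definable, with $p-1$ logarithmic coordinates $u^\perp$ and bounded coordinates $(y,z)$. Also $F_n^\flat\to0$, and (21) gives $F_n^\flat\ge z_n^2/2$.

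Put $v_z=(z_n-z_{n+1})/\eta_n$ and $\kappa=\theta|a|^2/3$. The steps tend to zero, so (18) gives $v_z=(\kappa+o(1))z_n+O(z_n|v^\flat|)$. Consequently,

$$
z_n\lesssim|v_z|+z_n|v^\flat|,\qquad v_z^2\lesssim z_n^2(1+|v^\flat|^2),\qquad\frac{z_n^2-z_{n+1}^2}{\eta_n}\ge\kappa z_n^2-O(z_n^2|v^\flat|^2).\tag{22}
$$

By (16),

$$\partial_zF^\flat=2z_n+\frac{3\langle a,g_u-a\rangle}{\theta|a|^2z_n}=O(z_n+z_n^2|v^\flat|).$$

With (19) and (22), this gives

$$
|g_y|+|\partial_zF^\flat|+|g_u^\perp-v_u^\perp|\lesssim|v_y|+|v_z|+z_n|v^\flat|.
$$

Since $z_n\lesssim(F_n^\flat)^{1/2}$, this is (D1) for $F^\flat$ with $\delta=1/2$.

Next, add the last inequality of (22) to (20). The gain $\kappa z_n^2$ absorbs the error $O(z_n^3)$ and leaves at least $c'v_z^2-O(z_n^2|v^\flat|^2)$, for some $c'>0$. This is (D2) for $F^\flat$, with index set $\mathcal I'$.

By the induction hypothesis, $(y_n)$ and $(e^{u_{n,j}})$ for $j\in\mathcal I'$ have finite length. The indices in $\mathcal I\setminus\mathcal I'$ were handled in Step 3. ∎

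## C Proof of Proposition 1

Take

$$
\Lambda^\star=(1,b,b)^\top,\qquad\Psi^\star=\operatorname{diag}(0,1,1),\qquad S=\Sigma^\star-\tfrac12(e_2e_3^\top+e_3e_2^\top).
$$

The Schur complement of $S_{11}=1$ has unit diagonal and off-diagonal entries $-\frac12$, so $S\succ0$. At $(\Lambda^\star,\Psi^\star)$, the matrix $G$ is the symmetric part of $(e_2-be_1)(e_3-be_1)^\top$. Thus $P=0$, $C=1$, $\beta=e_1^\top$, $G_{11}=b^2$ and $G_{22}=G_{33}=0$.

**Stability.** On the face $\psi_1=0$,

$$
L=\log\lambda_1^2+\lambda_1^{-2}+\sum_{j=2,3}\Big(\log\psi_j+\frac{1+(\lambda_j/\lambda_1-b)^2}{\psi_j}\Big).
$$

Together with $G_{11}>0$, this shows that $(\Lambda^\star,\Psi^\star)$ is a strict local minimizer on $\Theta$. The map (4) is continuous near this point, fixes it, and does not increase $L$. Runs that start close enough therefore stay in any prescribed neighborhood. The constants in the next paragraph are uniform over such runs.

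**The slow coordinate.** Write $s_t=\psi_{t,1}$ and $x_t=\lambda_{t,1}^2-1$. In a small neighborhood, (5) gives

$$s_t\le\frac{2}{b^2(t+t_0)},\qquad t_0=\frac{2}{b^2s_0}\ge1.$$

The first diagonal entry of (1) gives

$$
A_t=(x_{t+1}+s_{t+1})/\lambda_{t+1,1}^2.\tag{23}
$$

By (3) and (4), $\lambda_{t+1,1}-\lambda_{t,1}=-s_t\big(\beta_1A_t+O(|V_t|)\big)/C_t$. Multiplying by $\lambda_{t+1,1}+\lambda_{t,1}$ and using (23), we obtain

$$
(1+\mu_ts_t)\,x_{t+1}=x_t+O\big(s_t(s_t+|V_t|)\big),
$$

where $\mu_t\in[1,3]$ if the neighborhood is small enough. Let $\kappa=6/b^2<1/2$ and $\pi_t=\prod_{i<t}(1+\mu_is_i)$. Then $\pi_t\lesssim(1+t/t_0)^\kappa$, so $\sum_t\pi_t^2s_t^2\lesssim s_0$. Also $\sum_t(s_t^2+|V_t|^2)\lesssim1$, by the bound on $s_t$ and (8). Multiplying the recursion by $\pi_t$, summing, and applying Cauchy–Schwarz gives

$$
\pi_tx_t=x_0+O(\sqrt{s_0}).
$$

**Conclusion.** For a sufficiently large $K$, the nearby initializations with $x_0>K\sqrt{s_0}>0$ form a nonempty open set on which $x_t\gtrsim t^{-\kappa}$. Since $A_t\to0$, (23) shows that $x_t\to0$. This proves the bound on the loadings.

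Equation (23) also gives $A_t\gtrsim t^{-\kappa}$. Finally, $F_t\ge L_\infty$ for large $t$, so

$$
L_t-L_\infty\ge J(A_t)\gtrsim t^{-2\kappa}.\qquad∎
$$
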